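# A short proof of the asymptotic optimality of linear discriminant rules with arbitrary number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discriminant analysis (LDA) and many of its sparse versions classify an observation by comparing the classes in pairs. Luo and Qi (2015a) gave conditions under which the error of such a rule, divided by the Bayes error, tends to one while the dimension and the number $K$ of normal populations may grow. In this paper, we give a short proof of their main theorem. A pairwise disagreement with the Bayes rule is written as an event $\{0\le U<V\}$, where $U$ and $V$ are independent normal variables, and its probability is bounded by conditioning on $V$. No truncation or case distinction is needed. The argument also removes a factor $K$ and a logarithmic factor from their rate. In a separate result, we use the same representation to obtain faster rates with logarithmic dependence on $K$.

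**Short title:** Short proof of optimality of multiclass LDA

## 1 Introduction

The classic LDA is reliable when the sample size $n$ is large compared with the dimension $p$, but it can break down when $p$ exceeds $n$ (Bickel and Levina, 2004). Sparse rules were introduced to repair this. For two classes, Shao et al. (2011) and Cai and Liu (2011) proved that their rules are asymptotically optimal, meaning that the ratio of their error to the Bayes error tends to one. Luo and Qi (2015a, Theorem 3.2) obtained a general criterion for any number of classes, and applied the theory to a sparse Fisher's rule in Luo and Qi (2015b).

Later multiclass results bound the difference between the two errors. Cai and Zhang (2019) handle a fixed number of classes through pairwise binary risks and a Taylor expansion. Bing and Wegkamp (2023) and Bing et al. (2024) give fast rates for rules that optimize an estimated score. We know of no proof of the ratio criterion in its full generality other than that of Luo and Qi.

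That proof reduces the problem to the probability that a normal vector falls between two hyperplanes. It conditions on the component along the estimated direction, which leaves an integral of a normal tail. The integral is cut at a tuned point, the two pieces are estimated separately, and the tails at the estimated and true thresholds are compared. Parallel hyperplanes need their own argument.

In this paper, we keep Luo and Qi's reduction to pairs, their orthogonal decomposition and their use of Mills' ratio, but we condition on the other component. The event then becomes an interval, whose probability is at most its length times one value of a density. This replaces all the remaining steps above. The device is a standard one, and we do not claim it as new. In particular, Mazumdar et al. (2026, Lemma 2.1) prove a closely related estimate for two half-spaces with a common threshold.

Section 2 fixes the model. Section 3 states an upper bound, the main theorem and a refinement. Particular rules are considered in Section 4, and Section 5 contains a brief discussion. The proofs are in Appendix A, where A.1 and A.2 form the entire proof of the main theorem.

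## 2 LDA and asymptotic optimality

We write $\|\cdot\|$ for the Euclidean norm, $v^+=\max(v,0)$, and $\phi$, $\Phi$ for the standard normal density and distribution function.

There are $K\ge2$ equally likely classes. Class $i$ has distribution $N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$ and density $f_i$, where $\boldsymbol\Sigma$ is positive definite. All these objects, including $p$ and $K$, may depend on $n$. For $i\ne j$, put

$$
\mathbf a_{ji}=\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_j-\boldsymbol\mu_i),\qquad d_{ji}=\tfrac12\|\mathbf a_{ji}\|^2,\qquad M_{max}=\max_{i\ne j}\|\mathbf a_{ji}\|^2 .
$$

**Condition 1.** *For a fixed $c_1>0$, we have $\|\mathbf a_{ji}\|^2\ge c_1$ for all $i\neq j$ and all $n$.*

This is Condition 2 of Luo and Qi (2015a). They also bound the eigenvalues of $\boldsymbol\Sigma$, which will not be needed.

Let $\mathbf X$ be the training sample. We use $P_i$ and $E_i$ for probability and expectation over an independent new observation $\mathbf x$ from class $i$, with $\mathbf X$ held fixed. Under $P_i$, the vector $\mathbf Z=\boldsymbol\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu_i)$ is standard normal, and

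$$
\log\{f_j(\mathbf x)/f_i(\mathbf x)\}=\mathbf a_{ji}^{\rm T}\mathbf Z-d_{ji}. \tag{2.1}
$$

The Bayes rule $T_{OPT}$ selects the class with the largest density. Ties form a null set, which we ignore. With $e_i=P_i(T_{OPT}\ne i)$, the Bayes error and the conditional error of a rule $T$ are

$$
R_{OPT}=\frac1K\sum_{i=1}^K e_i,\qquad R_T(\mathbf X)=\frac1K\sum_{i=1}^K P_i(T\ne i).
$$

They satisfy $R_T(\mathbf X)\ge R_{OPT}>0$.

**Definition 1.** *We call $T$ asymptotically optimal when $R_T(\mathbf X)/R_{OPT}\to1$ in probability.*

## 3 Upper bounds and convergence rates

The family studied by Luo and Qi (2015a) consists of the rules

$$
T(\mathbf x)=i\quad\text{if}\quad \widehat{\mathbf a}_{ji}^{\rm T}\boldsymbol\Sigma^{-1/2}(\mathbf x-\widehat{\mathbf b}_{ji})<0\ \text{ for all } j\ne i, \tag{3.1}
$$

where the vectors $\widehat{\mathbf a}_{ji}=-\widehat{\mathbf a}_{ij}$ and $\widehat{\mathbf b}_{ji}=\widehat{\mathbf b}_{ij}$ may depend on $\mathbf X$. At most one class satisfies (3.1) at a given point. Where none does, $T$ may return any label, or return no label and be charged an error. Theorems 3.1 and 3.2 hold under all these conventions.

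Decompose $\mathbf a_{ji}=t_{ji}\widehat{\mathbf a}_{ji}+(\mathbf a_{ji})_\perp$, with $t_{ji}$ real and $(\mathbf a_{ji})_\perp$ orthogonal to $\widehat{\mathbf a}_{ji}$. Put

$$
\widehat d_{ji}=\widehat{\mathbf a}_{ji}^{\rm T}\boldsymbol\Sigma^{-1/2}(\widehat{\mathbf b}_{ji}-\boldsymbol\mu_i).
$$

We begin with an explicit bound that holds for every $n$, $p$ and $K$.

**Theorem 3.1.** *Suppose that $t_{ji}>0$ and $\widehat d_{ji}>0$ for all $i\ne j$, and let*

$$
g_{ji}=\frac{\phi(\widehat d_{ji}/\|\widehat{\mathbf a}_{ji}\|)}{t_{ji}\|\widehat{\mathbf a}_{ji}\|},\qquad 
\epsilon_{ji}=\sqrt{(d_{ji}-t_{ji}\widehat d_{ji})^2+\|(\mathbf a_{ji})_\perp\|^2}.
$$

*Then*

$$
R_T(\mathbf X)-R_{OPT}\le\frac1K\sum_{i=1}^K\sum_{j\ne i}g_{ji}\,\epsilon_{ji}. \tag{3.2}
$$

**Remark 1.** Each term in (3.2) is a height times a width. The height $g_{ji}$ is the density of the rescaled estimated score at its decision boundary. The width $\epsilon_{ji}$ is the root mean square difference between that score and the log likelihood ratio (2.1).

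Mills' ratio compares the height with $e_i$, and the accuracy of the estimates controls the width. This gives the main theorem.

**Theorem 3.2.** *Assume Condition 1, and let $s_n>0$ be nonrandom with $M_{max}s_n\to0$. Suppose that, uniformly over the pairs $i\ne j$,*

$$
\|\mathbf a_{ji}\|^2-\|\widehat{\mathbf a}_{ji}\|^2=\|\mathbf a_{ji}\|^2O_p(s_n),\quad t_{ji}=1+O_p(s_n),\quad d_{ji}-\widehat d_{ji}=\|\widehat{\mathbf a}_{ji}\|^2O_p(s_n). \tag{3.3}
$$

*Then*

$$
\frac{R_T(\mathbf X)}{R_{OPT}}-1=O_p\big(K\sqrt{M_{max}s_n}\big). \tag{3.4}
$$

*In particular, we recover the conclusion of Theorem 3.2 of Luo and Qi (2015a),*

$$
\frac{R_T(\mathbf X)}{R_{OPT}}-1=O_p\Big(K^2\sqrt{M_{max}s_n\log[(M_{max}s_n)^{-1}]}\Big). \tag{3.5}
$$

Here and below, a uniform $O_p$ or $o_p$ term is one whose largest absolute value over all pairs has the stated order.

The next result sharpens (3.4) and plays no part in its proof. We call $T$ *complete* if some class satisfies (3.1) at almost every $\mathbf x$.

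**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, the quantity $R_T(\mathbf X)/R_{OPT}-1$ is*

- *(a) $O_p(KM_{max}s_n)$, if $T$ is complete with probability tending to one;*
- *(b) $O_p(\sqrt{M_{max}s_n\log K})$, if $M_{max}s_n\log K\to0$;*
- *(c) $O_p(M_{max}s_n\log K)$, if both of these assumptions hold.*

**Remark 2.**

1. For bounded $K$, part (a) gives complete rules the two-class rate $M_{max}s_n$. Fast multiclass rates in other settings appear in the later papers cited in Section 1. Part (a) rests on the same familiar fact: a mistake near the Bayes boundary costs little.
2. Theorem 3.3 of Luo and Qi (2015a) gives a lower bound of order $\sqrt{M_{max}s_n}\,R_{OPT}$. It concerns their upper bound for the excess error rather than the excess error itself, so it does not conflict with part (a).
3. The proof of part (b) adapts the monotonicity argument behind Nazarov's inequality and the anti-concentration bounds for normal maxima; see Chernozhukov et al. (2015, 2017).

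## 4 Classic and sparse LDA

Luo and Qi (2015a, Sections 4–6) verify (3.3) for three rules. We do not repeat those calculations. Whenever (3.3) is available with $M_{max}s_n\to0$, the rate (3.4) can replace (3.5). To use parts (a) and (c) of Theorem 3.3, one must also check completeness.

The classic LDA and the multiclass thresholding rule both minimize an expression $(\mathbf x-\mathbf m_i)^{\rm T}\mathbf D(\mathbf x-\mathbf m_i)$ over $i$, for estimated centers $\mathbf m_i$ and a symmetric matrix $\mathbf D$. When all $\widehat{\mathbf a}_{ji}$ are nonzero, ties lie in finitely many hyperplanes. These two rules are then complete.

The multiclass linear programming rule need not be complete. It uses the scores

$$
L_{ji}(\mathbf x)=(\widehat{\boldsymbol\beta}_{j}-\widehat{\boldsymbol\beta}_{i})^{\rm T}\{\mathbf x-(\bar{\mathbf x}_i+\bar{\mathbf x}_j)/2\},
$$

where $\bar{\mathbf x}_i$ is a sample class mean, $\widehat{\boldsymbol\beta}_1=\mathbf 0$, and $\widehat{\boldsymbol\beta}_j$ estimates $\boldsymbol\Sigma^{-1}(\boldsymbol\mu_j-\boldsymbol\mu_1)$. For $K=3$,

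$$
L_{21}+L_{32}+L_{13}=\tfrac12\big\{\widehat{\boldsymbol\beta}_{2}^{\rm T}(\bar{\mathbf x}_3-\bar{\mathbf x}_1)-\widehat{\boldsymbol\beta}_{3}^{\rm T}(\bar{\mathbf x}_2-\bar{\mathbf x}_1)\big\}.
$$

If this constant is nonzero and $\widehat{\boldsymbol\beta}_2,\widehat{\boldsymbol\beta}_3$ are linearly independent, the three scores share a sign on a nonempty open set. No class satisfies (3.1) there. For this reason Theorem 3.2 is proved without assuming completeness.

## 5 Discussion

The criterion of Luo and Qi follows from a union bound, a bound on the probability of an interval, and Mills' ratio. The same representation shows that, for complete rules and bounded $K$, the two-class rate carries over to the multiclass problem. It also shows that $M_{max}s_n\log K\to0$ is enough for asymptotic optimality under Condition 1 and (3.3). We have not determined whether the factor $\log K$ is necessary.

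## Appendix A: Proofs of theorems

### A.1 Proof of Theorem 3.1

Fix $i$. For $j\neq i$, define

$$
U_j=t_{ji}(\widehat{\mathbf a}_{ji}^{\rm T}\mathbf Z-\widehat d_{ji}),\qquad V_j=d_{ji}-t_{ji}\widehat d_{ji}-(\mathbf a_{ji})_\perp^{\rm T}\mathbf Z .
$$

By orthogonality, $U_j$ and $V_j$ are independent under $P_i$. The normal variable $U_j$ has negative mean, so its density on $[0,\infty)$ is at most its value $g_{ji}$ at zero. Hence

$$
P_i(0\le U_j<V_j\mid V_j)\le g_{ji}V_j^+. \tag{A.1}
$$

If $T\ne i$, then $U_j\ge0$ for some $j$, by (3.1). If $T_{OPT}=i$, then $U_j<V_j$ for every $j$, because $U_j-V_j=\log(f_j/f_i)$ by (2.1). Since $E_iV_j^+\le(E_iV_j^2)^{1/2}=\epsilon_{ji}$,

$$
P_i(T\ne i)-e_i\le P_i(T\ne i,\ T_{OPT}=i)\le\sum_{j\ne i}P_i(0\le U_j<V_j)\le\sum_{j\ne i}g_{ji}\epsilon_{ji}.
$$

Averaging over $i$ gives (3.2). ∎

### A.2 Proof of Theorem 3.2

All order terms below are uniform over the pairs, so we drop the subscript $ji$. Put $h=\|\mathbf a\|/2$, so that $d=2h^2$ and $c_1\le4h^2\le M_{max}$. In particular $s_n\to0$. By (3.3), each of

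$$
\|\widehat{\mathbf a}\|/(2h),\qquad t,\qquad \widehat d/(2h^2)
$$

equals $1+O_p(s_n)$. Thus Theorem 3.1 applies with probability tending to one. Moreover,

$$
\epsilon^2=(d-t\widehat d\,)^2+\|\mathbf a\|^2-t^2\|\widehat{\mathbf a}\|^2=h^4O_p(s_n^2)+h^2O_p(s_n)=O_p(M_{max}s_n). \tag{A.2}
$$

Likewise $\widehat d^{\,2}/\|\widehat{\mathbf a}\|^2=h^2+O_p(M_{max}s_n)=h^2+o_p(1)$, and therefore $g=\{\tfrac12+o_p(1)\}\,\phi(h)/h$.

For every $h>0$ we have the Mills' ratio inequality

$$
\frac{\phi(h)}h=\int_h^\infty(1+w^{-2})\phi(w)\,dw\le(1+h^{-2})\Phi(-h). \tag{A.3}
$$

By (2.1), $\Phi(-h)=P_i(f_j>f_i)\le e_i$. So, with $C=1+4/c_1$ and with probability tending to one,

$$
g_{ji}\le Ce_i\quad\text{for all } i\ne j. \tag{A.4}
$$

On this event, (3.2) gives

$$
0\le R_T(\mathbf X)-R_{OPT}\le C(K-1)\,R_{OPT}\max_{i\ne j}\epsilon_{ji},
$$

and (A.2) yields (3.4). Finally, (3.5) follows because $\log[(M_{max}s_n)^{-1}]\ge1$ for large $n$. ∎

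### A.3 Proof of Theorem 3.3

We keep the notation of A.1 and A.2, and suppress the dependence of variables and events on $i$. We work with samples for which Theorem 3.1 applies and (A.4) holds. In parts (a) and (c), we also require that $T$ is complete. These samples have probability tending to one.

**Part (a).** Let $B_j=\{T_{OPT}=i,\ T=j\}$. By completeness, class $j$ satisfies (3.1) almost everywhere on $B_j$. The symmetries of $\widehat{\mathbf a}_{ji}$ and $\widehat{\mathbf b}_{ji}$ then give $U_j>0$ there. So on $B_j$ we have $0\le U_j<V_j$ and $1-f_j/f_i=1-e^{U_j-V_j}\le V_j$. Consequently,

$$
R_T(\mathbf X)-R_{OPT}=\frac1K\sum_i\sum_{j\ne i}\int_{B_j}(f_i-f_j)\,d\mathbf x\le\frac1K\sum_i\sum_{j\ne i}E_i[V_j1_{B_j}]. \tag{A.5}
$$

By (A.1) and (A.4), each expectation is at most $g_{ji}E_iV_j^2\le Ce_i\epsilon_{ji}^2$. Now (A.2) proves (a).

**Part (b).** Put $\widehat h=\widehat d/\|\widehat{\mathbf a}\|=h\{1+o_p(1)\}$. Then $g=\{\tfrac12+o_p(1)\}\phi(\widehat h)/\widehat h$. Applying (A.3) at $\widehat h$ shows that, with probability tending to one,

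$$
g_{ji}\le C\,\Phi(-\widehat h_{ji})=C\,P_i(U_j\ge0)\quad\text{for all } i\ne j. \tag{A.6}
$$

Let $\rho=(1+2\sqrt{\log K})\max_{i\ne j}\epsilon_{ji}$. By (A.2), $\rho=O_p(\sqrt{M_{max}s_n\log K})=o_p(1)$. We may therefore assume both (A.6) and $4C\rho\le1$.

The mean and standard deviation of $V_j$ are at most $\epsilon_{ji}$, so $P_i(V_j>\rho)\le\Phi(-2\sqrt{\log K})\le K^{-2}$. Also $E_iV_j^4\le3\epsilon_{ji}^4$. By the Cauchy–Schwarz inequality,

$$
E_i[V_j1_{\{V_j>\rho\}}]\le\rho/K,\qquad E_i[V_j^21_{\{V_j>\rho\}}]\le2\rho^2/K. \tag{A.7}
$$

Let $A=\{\max_{j\neq i}U_j\ge0\}$. Partition $A$ into the events $A_j$ on which $j$ is the smallest index $k\neq i$ that maximizes $U_k/(t_{ki}\|\widehat{\mathbf a}_{ki}\|)$. These ratios are affine functions of $\mathbf Z$ with gradients of length one. Moving $\mathbf Z$ in the direction $\widehat{\mathbf a}_{ji}$ raises the $j$th ratio at least as fast as any other, so a point of $A_j$ stays in $A_j$.

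Condition on the projection $\mathbf Y_j$ of $\mathbf Z$ onto the orthogonal complement of $\widehat{\mathbf a}_{ji}$. It determines $V_j$ and is independent of $U_j$. In terms of $U_j$, the event $A_j$ is then an upper half-line $I\subset[0,\infty)$, possibly empty, and $\{U_j<V_j\}$ is a lower half-line $J$. The sets $I$ and $J$ are disjoint or cover the line, so $Q(I\cap J)\le Q(I)Q(J)$ for every probability measure $Q$. Take for $Q$ the law of $U_j$ given $U_j\ge0$. By (A.1) and (A.6), $Q(J)\le CV_j^+$, and hence

$$
P_i(A_j,\ U_j<V_j\mid\mathbf Y_j)\le CV_j^+\,P_i(A_j\mid\mathbf Y_j).
$$

Write $\delta_i=P_i(A,\ T_{OPT}=i)$. Taking expectations, and using $A_j\subset\{U_j\ge0\}\subset A$ and (A.7), we obtain

$$
\begin{aligned}
\delta_i&\le C\sum_{j\ne i}E_i[V_j^+1_{A_j}]
\le C\rho P_i(A)+C\sum_{j\ne i}P_i(U_j\ge0)\,E_i[V_j1_{\{V_j>\rho\}}]\\
&\le2C\rho P_i(A)\le2C\rho(\delta_i+e_i).
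\end{aligned}
$$

Since $4C\rho\le1$, this gives $P_i(T\ne i)-e_i\le\delta_i\le4C\rho e_i$. Averaging over $i$ proves (b).

**Part (c).** The events $B_j$ are disjoint subsets of $A\cap\{T_{OPT}=i\}$. Split each of them according to whether $V_j\le\rho$. By (A.1), (A.4), (A.7) and the bound on $\delta_i$,

$$
\sum_{j\ne i}E_i[V_j1_{B_j}]\le\rho\,\delta_i+\sum_{j\ne i}g_{ji}\,E_i[V_j^21_{\{V_j>\rho\}}]\le6C\rho^2e_i .
$$

Substituting into (A.5) gives $R_T(\mathbf X)-R_{OPT}\le6C\rho^2R_{OPT}$, which proves (c). ∎
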